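\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\lbar}{\overline}
\DeclareMathOperator{\diag}{diag}
\newenvironment{pf}{\par\smallskip\noindent\textbf{Proof.} }%
{\hfill$\Box$\par\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Near Optimality for\\
Two-time-scale Mean-Variance Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Yin, Wang, and Zhang constructed nearly optimal feedback controls for
a finite-horizon mean-variance problem modulated by a finite Markov chain
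whose fast transitions have rates of order $1/\e$. This paper gives a short
proof of their theorem. The coefficients are bounded and measurable, the
diffusion is uniformly nondegenerate, the controls are square integrable and
otherwise unconstrained, and the Lagrange multiplier is fixed. The proof
combines an exact formula for the excess cost with one Gronwall estimate for
a linear ordinary differential equation. It also gives rates, uniformly in
the initial data: the excess cost is $O(\e^2)$ when the fast generator has
no transient states, and $O(\e)$ in general. Reweighting the feedback at the
transient states gives $O(\e^2)$ in both cases.

\bigskip
\noindent\textbf{Key Words.} Mean-variance control, switching diffusion,
two-time-scale Markov chain, near optimality, error bound.

\bigskip
\noindent\textbf{Brief Title.} A Short Proof of Near Optimality
\end{abstract}

\section{Introduction}

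This paper is concerned with the cost of aggregation in mean-variance control
of switching diffusions. If the modulating Markov chain has $m$ states, the
optimal feedback is computed from systems of $m$ differential equations. In
portfolio selection and in the vehicle platoon models of \cite{YYWZ}, $m$ can
be large, while the states fall into a few groups with rapid transitions
inside each group. One would then like to solve systems with one equation per
group, and to know that little is lost by doing so.

The mean-variance criterion is due to Markowitz \cite{Mar}. Zhou and Li
\cite{ZL} treated it in continuous time as a linear-quadratic (LQ) problem,
and Zhou and Yin \cite{ZY} solved the model with regime switching.
Aggregation of two-time-scale chains is developed in \cite{YZ,YZB} and applied
to LQ problems in \cite{LYZ,ZhY}. For the mean-variance problem, Yang, Yin,
Wang, and Zhang \cite{YYWZ} built a feedback from the aggregated equations.
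Their main result is that its excess cost tends to zero with the time-scale
parameter $\e$, both without and with transient states
\cite[Theorems 4.4 and 4.7]{YYWZ}. Their argument passes to the limit in the
Riccati equations by compactness, introduces a limit control problem, and
compares the trajectories of the two problems using weak convergence, the
Skorohod representation, and occupation measure estimates. The companion
paper \cite{YYWZ2} studies the limit system through a martingale problem. We
know of no other proof of the result.

Here the constructed control is compared directly with the optimal control
for the same $\e$. The two feedbacks have the same slope in the state
variable. Hence the state cancels when the square is completed, and the excess
cost is a weighted mean square of the difference between two deterministic
intercepts. The optimal intercept is a ratio of solutions of linear
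differential equations, and one estimate for such equations finishes the
proof. The same estimate bounds the time spent in transient states. No limit
process, compactness argument, or comparison of trajectories is needed. For a
fixed multiplier and unconstrained controls, under the boundedness and
nondegeneracy assumptions of \cite{YYWZ}, we obtain an excess cost of
$O(\e^2)$ without transient states and $O(\e)$ with them.

The ingredients are known, and the simplification lies in how they are
combined. The square is completed in \cite{ZY} and in
\cite[Section 3]{YYWZ}, where it serves to identify the optimal control. Our
version, with the product $PH$ as an unknown, follows Hu, Shi, and Xu
\cite[Remark 3.2 and Theorem 4.1]{HSX}. The linear estimate is a quantitative
finite-dimensional form of classical averaging \cite{Kur,YZ}, proved by the
standard variation-of-constants argument. Higher-order expansions of the same
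linear system, for smooth coefficients and an irreducible chain, appear in
\cite{Cot}. The principle that a first-order error in a feedback causes a
second-order loss is familiar for singularly perturbed regulators \cite{CK}.
None of these results is assumed below. We use only textbook facts about
finite Markov chains and stochastic calculus.

Section \ref{sec:form} states the problem, and Section \ref{sec:prelim} proves
the two lemmas. Section \ref{sec:near} deduces near optimality, first for
recurrent states and then with transient states. Section \ref{sec:rem}
explains why it matters that trajectories are not compared.

\section{Formulation}\label{sec:form}

Fix $T>0$ and two generators $\wdt Q$ and $\wdh Q$ on $\M=\{1,\ldots,m\}$. For
$0<\e\le1$, let $\al^\e(\cdot)$ be a Markov chain with generator
\[
Q^\e=\frac1\e\wdt Q+\wdh Q ,
\]
and let $w(\cdot)$ be an independent $d$-dimensional standard Brownian motion.
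We use the augmented filtration generated by these two processes. The scalar
state satisfies
\begin{equation}\label{state}
dx^\e(t)=[r(t,\al^\e(t))x^\e(t)+B(t,\al^\e(t))u(t)]\,dt
+u'(t)\sigma(t,\al^\e(t))\,dw(t),
\end{equation}
with $x^\e(0)=x$ and $\al^\e(0)=\al$, where a prime denotes transposition. The
functions $r$, $B$, and $\sigma$ take values in $\rr$, $\rr^{1\times d_1}$,
and $\rr^{d_1\times d}$. Throughout, they are bounded and measurable, and
$a=\sigma\sigma'\ge\delta I$ for some $\delta>0$. Thus $\rho=Ba^{-1}B'$ is
nonnegative and bounded.

A control is admissible if it is $\rr^{d_1}$-valued and progressively
measurable with $E\int_0^T|u|^2dt<\infty$. In that case
$E\sup_{t\le T}|x^\e(t)|^2<\infty$. As in \cite{YYWZ,ZY}, the constraint
$Ex^\e(T)=z$ of the mean-variance problem is relaxed by a multiplier
$\lambda\in\rr$. With $c=\lambda-z$, the cost and the value function are
\[
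J^\e(x,\al,u)=E[x^\e(T)+c]^2,\qquad
v^\e(x,\al)=\inf_{u\ \mathrm{admissible}}J^\e(x,\al,u).
\]
For a bounded measurable $h:[0,T]\times\M\to\rr$, define the feedback
\begin{equation}\label{uh}
u_h(t,i,x)=-a^{-1}(t,i)B'(t,i)\,[x+c\,h(t,i)].
\end{equation}
The closed-loop equation is affine in the state with bounded coefficients, so
$u_h$ yields an admissible control.\footnote{A compact control set is
mentioned in \cite[Section 2]{YYWZ}. However, the optimal and nearly optimal
controls of that paper have the form \eqref{uh} and are in general unbounded,
so its theorems concern the unconstrained problem stated here. Our upper
bounds on $J^\e-v^\e$ remain true if the infimum defining $v^\e$ is taken over
any smaller class.}

Let $\M_1,\ldots,\M_l$ be the recurrent classes of $\wdt Q$, and let $\M_*$ be
its set of transient states, possibly empty. This covers both block structures
considered in \cite{YYWZ}. Let $\mu$ be the $l\times m$ matrix whose $k$th row
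is the stationary distribution of $\wdt Q$ supported on $\M_k$. Let $A$ be the
$m\times l$ matrix in which $A_{ik}$ is the probability that the chain
generated by $\wdt Q$, started at $i$, eventually enters $\M_k$. For transient
$i$, these are the numbers $a_{m_k,j}$ of \cite{YYWZ}. A finite chain enters a
recurrent class almost surely and then converges to equilibrium in that class
\cite[Theorem 3.6.2]{Nor}, so
\begin{equation}\label{erg}
\lim_{\tau\to\infty}e^{\tau\wdt Q}=A\mu .
\end{equation}

Functions on $\M$ are regarded as column vectors, and $\one$ denotes a column
of ones. The aggregated generator and the average of a function $f$ are
$\lbar Q=\mu\wdh QA$ and $\lbar f=\mu f$. (When $\M_*\ne\emptyset$, the matrix
$\lbar Q$ is called $\lbar Q_*$ in \cite{YYWZ}.) The rows of $A$ sum to one,
and for $i\in\M_k$ the $i$th row is the $k$th unit vector. Hence
\begin{equation}\label{alg}
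A\one=\one,\qquad \lbar Q\one=0,\qquad \mu(\diag f)A=\diag\lbar f .
\end{equation}
The letter $K$ denotes constants independent of $\e$, $t$, $x$, $\al$, and $c$.

\section{Preliminary Results}\label{sec:prelim}

For a bounded measurable $f:[0,T]\times\M\to\rr$, let $y^\e_f(t)\in\rr^m$ and
$\lbar y_f(t)\in\rr^l$ be the unique absolutely continuous solutions of the
linear equations
\begin{align}
\dot y^\e_f+(Q^\e+\diag f)\,y^\e_f&=0,\qquad y^\e_f(T)=\one,\label{y}\\
\dot{\lbar y}_f+(\lbar Q+\diag\lbar f)\,\lbar y_f&=0,\qquad
\lbar y_f(T)=\one.\label{ybar}
\end{align}
The process $Y(t)=y^\e_f(t,\al^\e(t))$ is bounded and of finite variation. By
Dynkin's formula and \eqref{y},
\begin{equation}\label{dyn}
dY(t)=-f(t,\al^\e(t))Y(t)\,dt+dN(t)
\end{equation}
for a martingale $N$. So $Y(t)\exp\int_0^tf(s,\al^\e(s))\,ds$ is a bounded
martingale. Starting the chain from $i$ at time $t$ gives the Feynman--Kac
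formula
\begin{equation}\label{fk}
y^\e_f(t,i)=E_{t,i}\exp\int_t^Tf(s,\al^\e(s))\,ds .
\end{equation}
Write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix
norm. A stochastic matrix has norm one.

\begin{lem}\label{avg}
If $|f|\le b$, then $\|y^\e_f(t)-A\lbar y_f(t)\|\le K\e$ on $[0,T]$, where $K$
depends only on $b$, $T$, $\wdt Q$, and $\wdh Q$. Moreover, all entries of
$y^\e_f$, $A\lbar y_f$, and $\lbar y_f$ lie in $[e^{-bT},e^{bT}]$.
\end{lem}

\begin{pf}
The bounds on the entries of $y^\e=y^\e_f$ follow from \eqref{fk}. Put
$S(\tau)=e^{\tau\wdt Q}$ and $\Pi=A\mu$. By \eqref{erg},
$S(\tau)\Pi=\Pi S(\tau)=\Pi^2=\Pi$, so $R=S-\Pi$ satisfies
$R(\tau_1+\tau_2)=R(\tau_1)R(\tau_2)$. Since $R$ is bounded and tends to zero,
it decays exponentially. Thus $\kappa=\int_0^\infty\|R(\tau)\|\,d\tau<\infty$.

Let $y^0=A\lbar y_f$ and $L(s)=\wdh Q+\diag f(s)$, so that
$\|L(s)\|\le\gamma:=\|\wdh Q\|+b$. By \eqref{alg},
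$\lbar Q+\diag\lbar f=\mu LA$. Apply variation of constants to \eqref{y},
using $S(\tau)\one=\one$, and integrate \eqref{ybar} after multiplying it by
$A$. This gives
\[
y^\e(t)=\one+\int_t^TS\Big(\frac{s-t}\e\Big)L(s)y^\e(s)\,ds,\qquad
y^0(t)=\one+\int_t^T\Pi L(s)y^0(s)\,ds .
\]
Since $SLy^\e-\Pi Ly^0=RLy^\e+\Pi L(y^\e-y^0)$, subtraction yields
\[
\|y^\e(t)-y^0(t)\|\le\e\kappa\gamma e^{bT}
+\gamma\int_t^T\|y^\e(s)-y^0(s)\|\,ds .
\]
By Gronwall's inequality,
$\|y^\e(t)-y^0(t)\|\le\e\kappa\gamma e^{(b+\gamma)T}$. Letting $\e\to0$ gives
the bounds on the entries of $A\lbar y_f$, which include all entries of
$\lbar y_f$.
\end{pf}

Define, with division taken entry by entry,
\begin{equation}\label{PGH}
P^\e=y^\e_{2r-\rho},\qquad G^\e=y^\e_{r-\rho},\qquad H^\e=G^\e/P^\e .
\end{equation}
By Lemma \ref{avg}, these functions are positive and bounded uniformly in $\e$.

\begin{lem}\label{gap}
For every bounded measurable $h$,
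\begin{equation}\label{gapeq}
J^\e(x,\al,u_h)-v^\e(x,\al)
=c^2E\int_0^T\big[\rho P^\e(h-H^\e)^2\big](t,\al^\e(t))\,dt .
\end{equation}
\end{lem}

\begin{pf}
Let $u$ be any admissible control and $X=x^\e(\cdot)$ its trajectory. Drop the
superscript $\e$ from $P^\e$, $G^\e$, $H^\e$, evaluate all functions at
$(t,\al^\e(t))$, and write $\simeq$ for equality up to the differential of a
local martingale. Since $X$ is continuous and $P$, $G$ have finite variation,
the product rule, \eqref{state}, and \eqref{dyn} give
\[
d(PX^2)\simeq P\,(u'au+2XBu+\rho X^2)\,dt,\qquad
d(GX)\simeq G\,(Bu+\rho X)\,dt .
\]
As $G=PH$, it follows that
\[
d(PX^2+2cGX)\simeq
\Big\{P\,\big|\sigma'[u+a^{-1}B'(X+cH)]\big|^2-c^2\rho PH^2\Big\}\,dt .
\]
The omitted local martingale is the difference of the integrals of the two
sides. It is therefore dominated by a constant multiple of the integrable
variable $1+\sup_{t\le T}X^2(t)+\int_0^T|u|^2dt$, and so it is a martingale.
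At time $T$ we have $PX^2+2cGX=(X+c)^2-c^2$. Taking expectations, we obtain
\[
J^\e(x,\al,u)=C+E\int_0^TP\,\big|\sigma'[u+a^{-1}B'(X+cH)]\big|^2dt,
\]
where $C=P(0,\al)x^2+2cG(0,\al)x+c^2-c^2E\int_0^T\rho PH^2dt$ does not depend
on $u$. For $u=u_h$, the vector in square brackets is $c(H-h)a^{-1}B'$, so the
integrand equals $c^2\rho P(h-H)^2$. The integrand is nonnegative for every
$u$ and vanishes for $u=u_H$. Hence $C=v^\e(x,\al)$, and \eqref{gapeq} follows.
\end{pf}

\section{Near-Optimal Controls}\label{sec:near}

The aggregated counterparts of \eqref{PGH} are
\[
\lbar P=\lbar y_{2r-\rho},\qquad \lbar G=\lbar y_{r-\rho},\qquad
\lbar H=\lbar G/\lbar P .
\]
Since $\lbar P>0$, the product rule shows that the equations \eqref{ybar} for
$\lbar P$ and $\lbar G$ are equivalent to
\begin{align*}
\dot{\lbar P}(t,k)&=[\lbar\rho(t,k)-2\lbar r(t,k)]\lbar P(t,k)
-\sum_{j=1}^l\lbar q_{kj}\lbar P(t,j),\\
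\dot{\lbar H}(t,k)&=\lbar r(t,k)\lbar H(t,k)-\frac1{\lbar P(t,k)}
\sum_{j=1}^l\lbar q_{kj}\lbar P(t,j)[\lbar H(t,j)-\lbar H(t,k)],
\end{align*}
with $\lbar P(T,k)=\lbar H(T,k)=1$, where $\lbar Q=(\lbar q_{kj})$. These are
the limit equations of \cite{YYWZ}. The same calculation identifies $P^\e$ and
$H^\e$ with the functions so named there. With or without transient states,
the control constructed in \cite{YYWZ} is
\begin{equation}\label{con}
u^\e=u_h\quad\text{with}\quad h=A\lbar H .
\end{equation}

Put $H^0=(A\lbar G)/(A\lbar P)$. Apply Lemma \ref{avg} with $f=2r-\rho$ and
$f=r-\rho$. The numerators of $H^\e$ and $H^0$ are bounded and the
denominators are bounded away from zero, uniformly in $\e$. Therefore
\begin{equation}\label{rate}
\|P^\e(t)-A\lbar P(t)\|+\|H^\e(t)-H^0(t)\|\le K\e,\qquad 0\le t\le T.
\end{equation}
Since the rows of $A$ at recurrent states are unit vectors, we also have
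\begin{equation}\label{rec}
H^0(t,i)=\lbar H(t,k)=(A\lbar H)(t,i)\qquad
\text{for } i\in\M_k,\ 1\le k\le l.
\end{equation}

\subsection{Recurrent States}

\begin{thm}\label{thm:rec}
Under the assumptions of Section \ref{sec:form}, suppose that
$\M_*=\emptyset$. Then the control \eqref{con} satisfies, for all $x$ and
$\al$,
\[
0\le J^\e(x,\al,u^\e)-v^\e(x,\al)\le K(\lambda-z)^2\e^2 .
\]
\end{thm}

\begin{pf}
By \eqref{rec} and \eqref{rate}, $\|A\lbar H(t)-H^\e(t)\|\le K\e$. Insert this
in \eqref{gapeq} and use $0\le\rho P^\e\le K$.
\end{pf}

\subsection{Inclusion of Transient States}

\begin{thm}\label{thm:tr}
Under the assumptions of Section \ref{sec:form}, with $\M_*$ arbitrary, the
control \eqref{con} satisfies, for all $x$ and $\al$,
\begin{equation}\label{tr1}
0\le J^\e(x,\al,u^\e)-v^\e(x,\al)\le K(\lambda-z)^2\e .
\end{equation}
The control $u_{H^0}$, computed from the same aggregated equations, satisfies
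\begin{equation}\label{tr2}
0\le J^\e(x,\al,u_{H^0})-v^\e(x,\al)\le K(\lambda-z)^2\e^2 .
\end{equation}
\end{thm}

\begin{pf}
The bound \eqref{tr2} follows from \eqref{gapeq} and \eqref{rate}. For
\eqref{tr1}, let $f$ be the indicator function of $\M_*$. Then $\lbar f=0$, so
$\lbar y_f=\one$ and $A\lbar y_f=\one$ by \eqref{alg}. The inequality
$s\le e^s-1$, formula \eqref{fk}, and Lemma \ref{avg} give
\[
E\int_0^Tf(\al^\e(t))\,dt\le y^\e_f(0,\al)-1\le K\e .
\]
By \eqref{rate}, \eqref{rec}, and the uniform boundedness of $A\lbar H$ and
$H^\e$, we have $(A\lbar H-H^\e)^2\le K(\e^2+f)$ at every state. Inserting this
in \eqref{gapeq} proves \eqref{tr1}.
\end{pf}

Letting $\e\to0$ in Theorems \ref{thm:rec} and \ref{thm:tr} gives
\cite[Theorems 4.4 and 4.7]{YYWZ}.

\begin{rem}{\rm
The estimate \eqref{rate} also gives the convergence of $P^\e$ and $H^\e$ in
\cite[Theorems 4.1 and 4.6]{YYWZ}, with one correction. At a transient state,
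the limit of $H^\e$ is $H^0$, which can differ from the value $A\lbar H$
stated there.

For example, let $\M=\{1,2,3\}$ and $\wdh Q=0$. Let $1$ and $2$ be absorbing,
and let $\wdt q_{31}=\wdt q_{32}=1/2$. Take $d=d_1=1$, $B=\sigma=1$, and
$r=(0,1,0)'$. With $\tau=T-t$, we find $\lbar P=(e^{-\tau},e^\tau)'$ and
$\lbar G=(e^{-\tau},1)'$, so
\[
H^0(t,3)=\frac{1+e^{-\tau}}{2\cosh\tau},\qquad
(A\lbar H)(t,3)=\frac{1+e^{-\tau}}2 .
\]
Here $H^\e=A\lbar H$ at states $1$ and $2$, and the chain started at $3$ is
still there at time $t$ with probability $e^{-t/\e}$. For $c\ne0$,
\eqref{gapeq} and \eqref{rate} therefore give
\[
\lim_{\e\to0}\frac{J^\e(x,3,u^\e)-v^\e(x,3)}\e
=c^2(\cosh T)\,\big[(A\lbar H)(0,3)-H^0(0,3)\big]^2>0 .
\]
Thus the order $\e$ in \eqref{tr1} cannot be improved in general.
}\end{rem}

\section{Further Remarks}\label{sec:rem}

The argument above compares costs only. The proof of
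\cite[Theorem 4.4]{YYWZ} goes through the assertion that
$E[x^\e(T)-x^*(T)]^2\to0$, where $x^*$ is the optimal trajectory of the limit
system driven by the same Brownian motion. That assertion can fail, although
the theorem is true. Take two states forming one recurrent class with
$\mu=(1/2,1/2)$, and let $d=d_1=1$, $r=0$, $\sigma=1$, $B(1)=0$,
$B(2)=-\sqrt2$, $c=0$, and $x=1$. The two closed-loop equations are
\[
dx^\e=-B^2x^\e\,dt+|B|x^\e\,dw,\qquad dx^*=-x^*\,dt+x^*\,dw,
\]
with $B=B(\al^\e(t))$. We have $E[x^*(T)^2]=e^{-T}$. Conditioning on the chain
and using \eqref{fk} and Lemma \ref{avg}, we also get
\begin{align*}
E[x^\e(T)^2]&=E\exp\Big(-\int_0^TB^2dt\Big)\to e^{-T},\\
E[x^\e(T)x^*(T)]&=E\exp\int_0^T(|B|-B^2-1)\,dt\to e^{-(2-1/\sqrt2)T}<e^{-T}.
\end{align*}
So $E[x^\e(T)-x^*(T)]^2$ has a positive limit, even though $u^\e$ is exactly
optimal in this example by \eqref{gapeq}.

The cancellation of the state in Lemma \ref{gap} relies on the optimal slope
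$-a^{-1}B'$ being free of $P^\e$. In LQ problems with a running control cost,
the slope depends on the Riccati solution, and the same approach would also
need a second-moment bound on the closed-loop state that is uniform in $\e$.
Constrained controls and hidden Markov chains are not treated here.

\end{document}
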